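# MOPS: Proximal Sampling at the Optimal $1/k^2$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal sampler draws from a log-concave distribution by repeated calls to a restricted Gaussian oracle. After $k$ calls its error in relative entropy is $O(1/k)$. Chen, Chewi, Salim and Wibisono asked whether it can be accelerated. We show that the answer depends on access to the oracle's random seed. If the oracle only returns draws, no algorithm improves on $1/k$. If it is an invertible contraction of a Gaussian seed, a form that exists for every log-concave target, then a Momentum Overrelaxed Proximal Sampler (MOPS) attains $O(1/k^2)$, and this rate is optimal. The bound has no dimension factor and needs no smoothness, strong convexity or warm start. Restarts give high accuracy at a cost governed by the square root of the Poincaré constant.

## I. Introduction

Sampling from a high dimensional log-concave distribution is a basic task in Bayesian inference, private learning and generative modelling. Many of the best guarantees come from a reduction that replaces the target by a sequence of well conditioned local problems. The length of this sequence multiplies the cost of every method built on it.

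Let $\pi\propto e^{-f}$ be a probability density on $\mathbb R^d$, where $f$ is convex and may take the value $+\infty$. For a step size $\eta>0$, define
$$\pi_y(x)\propto \pi(x)\exp\Big(-\frac{|x-y|^2}{2\eta}\Big).\tag{1}$$
The Restricted Gaussian Oracle (RGO) takes $y$ and returns a draw from $\pi_y$. The proximal sampler [1] alternates $y_i\sim\mathcal N(x_i,\eta I)$ and $x_{i+1}\sim\pi_{y_i}$. By [2, Theorem 2], the law $\rho_k$ of $x_k$ satisfies
$$D(\rho_k\|\pi)\le \frac{W_2^2(\rho_0,\pi)}{\eta k}.\tag{2}$$
This is the rate of the proximal point method in optimization, which momentum improves to $1/k^2$ [3]. Whether the proximal sampler also has an accelerated version is among the open directions of [2].

### A. Previous Work

Acceleration is best understood in continuous time. For kinetic Langevin dynamics a square-root speed-up holds in $L^2$ [4] and, by means of an optimal transport corrector, in relative entropy [5]. Entropic speed-ups for randomized Hamiltonian dynamics appear in [6], [7], and Rényi bounds in [8]. These results measure integration time. The entropic bound for an unadjusted discretization in [9] carries a discretization error.

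The closest work is the proximal bouncy particle sampler [10]. It reflects the auxiliary variable $y$ and replaces the RGO draw by a bouncy particle motion. An $L^2$ analysis then gives square-root dependence on the condition number for smooth, strongly log-concave targets from a warm start. A related reflected scheme is proposed in [11]. From a cold start, an $L^2$ bound generally loses a factor of order $d$. We know of no earlier method with a dimension-free $1/k^2$ version of (2).

Our update is an overrelaxation. Adler [12] introduced this for Gaussian conditionals, and Brown and Woch [13] proposed applying it after a change of variables that makes a conditional Gaussian. See Neal [14] for an account.

### B. Paper Contribution

We prove that overrelaxing the seed of the RGO, with a Nesterov-type schedule, replaces the right side of (2) by $20W_2^2(\rho_0,\pi)/(\eta k^2)$ for every log-concave $\pi$. From a deterministic start $x_0$ with $\mathbb E_\pi|X-x_0|^2\le R^2$, the bound also holds in a Rényi divergence. With restarts, relative entropy $\varepsilon\le1/2$ is reached in
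$$O\Big(R/\sqrt\eta+\big(1+\sqrt{C_P/\eta}\,\big)\log(1/\varepsilon)\Big)\tag{3}$$
calls, where $C_P$ is the Poincaré constant of $\pi$.

We also prove two lower bounds against all adaptive randomized algorithms. At small constant accuracy and large $R^2/\eta$, they determine the worst-case number of calls:

| Access to (1) | Calls | Attained by |
|---|---|---|
| Draws only | $\Theta(R^2/\eta)$ | proximal sampler |
| Invertible map of the seed | $\Theta(R/\sqrt\eta)$ | MOPS |

Like (2), these statements count oracle calls. We claim no new bound on gradient evaluations.

Section II describes the oracle and the inequality behind the method. Section III states the algorithm, Section IV its guarantees, and Section V the lower bounds. Section VI concludes, and the proofs follow in the Appendix.

### C. Notation

The standard Gaussian law on $\mathbb R^d$ is $\gamma$. We write $D$ for relative entropy, $W_2$ for the quadratic Wasserstein distance and TV for total variation. For $q>1$, the Rényi divergence is $D_q(\rho\|\pi)=\frac1{q-1}\log\int(d\rho/d\pi)^q\,d\pi\ge D(\rho\|\pi)$. A random vector used as an argument stands for its law, and $\mathcal L(\cdot\mid\cdot)$ is a conditional law.

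The constant $C_P$ is the least one with $\mathrm{Var}_\pi\varphi\le C_P\,\mathbb E_\pi|\nabla\varphi|^2$ for all Lipschitz $\varphi$. Finally, $\Pi$ is the law of $(X,Y)$ with $X\sim\pi$ and $Y\mid X\sim\mathcal N(X,\eta I)$. Under $\Pi$, the law of $X$ given $Y=y$ is $\pi_y$.

## II. Preliminaries

An *invertible RGO* is a pair of jointly Borel maps $\Psi_y(z)$ and $\Psi_y^{-1}(x)$ such that, for every $y$:

- $\Psi_y$ pushes $\gamma$ forward to $\pi_y$;
- $\Psi_y$ is $\sqrt\eta$-Lipschitz;
- $\Psi_y^{-1}(\Psi_y(z))=z$ for $\gamma$-almost every $z$.

We call $z$ the seed. One call evaluates one of the two maps. The maps identify laws $\rho\ll\pi_y$ with laws $\tilde\rho\ll\gamma$, and $D(\rho\|\pi_y)=D(\tilde\rho\|\gamma)$.

We use three published results.

**(F1)** *Symmetrized Talagrand inequality* (Fathi [15]). If $\nu$ has mean zero and $\sigma$ is arbitrary, then $\frac12W_2^2(\nu,\sigma)\le D(\nu\|\gamma)+D(\sigma\|\gamma)$.

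**(F2)** *Hypercontractivity* (Nelson [16]). Let $Z,Z'\sim\gamma$ be jointly Gaussian with cross-covariance $-\alpha I$, where $0\le\alpha<1$. For $u,v\ge0$, we have $\mathbb E[u(Z)v(Z')]\le\|u\|_{L^{1+\alpha}(\gamma)}\|v\|_{L^{1+\alpha}(\gamma)}$.

**(F3)** *Contraction theorem* (Caffarelli [17]). Suppose $\nabla^2f_1\preceq aI$ on $\mathbb R^d$ and $f_2$ is $b$-strongly convex, possibly extended-valued. The optimal transport map from the density $e^{-f_1}$ to the density $e^{-f_2}$ is $\sqrt{a/b}$-Lipschitz.

The momentum step rests on the following theorem. The noise in it is allowed to be non-Gaussian, which will give the Rényi bound. For the algorithm's own noise, $j=0$.

**Theorem 1.** Let $\alpha\in[0,1)$, $s=\sqrt{1-\alpha^2}$ and $Z'=-\alpha Z+s\xi$. Suppose that $K^-=D(Z\|\gamma)$ and $j=\mathbb E\,D(\mathcal L(\xi\mid Z)\|\gamma)$ are finite, and let $K^+=D(Z'\|\gamma)$. Then
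$$K^+\le\alpha K^-+2j,\qquad |\mathbb EZ'+\alpha\mathbb EZ|\le s\sqrt{2j}.\tag{4}$$
Moreover, every law $\sigma$ with $\Delta=D(\sigma\|\gamma)<\infty$ satisfies
$$\tfrac12W_2^2(Z',\sigma)+\tfrac\alpha2W_2^2(Z,\sigma)\le(1+\alpha)\Delta+K^++\alpha K^-+2s\sqrt{j\Delta}.\tag{5}$$

The triangle inequality would leave a term of order $\sqrt{K^-\Delta}$ in (5). With (F1), the only cross term involves the means, and the reflection cancels it.

### A. Evaluating the Operator $\Psi_y(\cdot)$

*General targets.* The potential of $\pi_y$ is $1/\eta$-strongly convex. By (F3), the optimal transport map from $\gamma$ to $\pi_y$ is $\sqrt\eta$-Lipschitz. It is almost everywhere invertible and depends measurably on $y$ [18]. Hence every log-concave target has an invertible RGO. For $\pi_y=\mathcal N(m,\Sigma)$ this map is the usual $z\mapsto m+\Sigma^{1/2}z$.

*Denoisers.* For smooth $f$ one can instead use the contraction of Kim and Milman [19]. This is the probability flow of the Ornstein–Uhlenbeck process started from $(X-y)/\sqrt\eta$ with $X\sim\pi_y$. Its velocity at time $t$ is determined by the posterior-mean denoiser of $\pi$ at noise variance $\eta(1-e^{-2t})\le\eta$. Such a flow is used to sample (1) in [20]. The inverse solves the same differential equation in the opposite direction.

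*Linear regression.* Let $f(x)=\frac12|Ax-b|^2+\sum_i\phi_i(x[i])$ with convex $\phi_i$, as in the Bayesian lasso. Choose $\mu>\|A\|^2$ and a square matrix $C$ with $C^TC=\mu I-A^TA$. Then $f(x)+\frac12|Cx-y|^2$ is separable and $\mu$-strongly convex. This is the majorizer of iterative thresholding [21], [22], which is used for Gibbs sampling in [23].

The coordinatewise quantile map $Q_y$ from $\gamma$ to the corresponding product law is $\mu^{-1/2}$-Lipschitz by (F3). So $CQ_y$ is an invertible RGO with unit step for the law of $CX$. Since $\|C\|^2\le\mu$, Theorems 2 and 3 below hold for $\pi$ with $\eta$ replaced by $1/\mu$. Only linear algebra and one-dimensional distribution functions are needed.

## III. The Algorithm

Each half-step expresses one variable through its seed given the other variable. It then nearly negates the seed and maps it back. Let
$$\alpha_{-1}=0,\qquad \alpha_t=\frac{t}{t+10}\quad(t\ge0),\qquad s_t=\sqrt{1-\alpha_t^2}.$$

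---

**Momentum Overrelaxed Proximal Sampler (MOPS)**

Draw $x_0\sim\rho_0$ and, independently, $\xi_{-1},\xi_0,\dots,\xi_{2k-2}\sim\gamma$. For $i=0,\dots,k-1$:

1. Set $y_i=x_i+\alpha_{2i-1}(x_i-y_{i-1})+\sqrt\eta\,s_{2i-1}\xi_{2i-1}$.
2. Set $x_{i+1}=\Psi_{y_i}\big(-\alpha_{2i}\Psi_{y_i}^{-1}(x_i)+s_{2i}\xi_{2i}\big)$.

Return $x_k$. Terms with a zero coefficient are omitted.

---

**Remark 1.** An iteration costs at most two calls and $O(d)$ further operations. The schedule uses no information about $\pi$ or the horizon $k$. Setting every $\alpha_t$ to zero recovers the proximal sampler.

## IV. Convergence Analysis

**Theorem 2.** Let $\pi$ be log-concave and let $\rho_0$ have a finite second moment. For every invertible RGO and every $k\ge1$, the output law $\rho_k$ of MOPS satisfies
$$D(\rho_k\|\pi)\le\frac{20\,W_2^2(\rho_0,\pi)}{\eta k^2}.\tag{6}$$
If $x_0$ is deterministic and $q=400/399$, then also
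$$D_q(\rho_k\|\pi)\le\frac{20\,\mathbb E_\pi|X-x_0|^2}{\eta k^2}.\tag{7}$$

A *round* is a fresh run of MOPS started at the output of the previous run.

**Theorem 3.** Let $\pi$ be log-concave.

(a) Suppose $W_2^2(\rho,\pi)\le2C_TD(\rho\|\pi)$ for all $\rho$. After $m\ge1$ rounds of length $\lceil11\sqrt{C_T/\eta}\,\rceil$, the relative entropy is at most $e^{-m}W_2^2(\rho_0,\pi)/(2C_T)$.

(b) Suppose $x_0$ is deterministic and $\mathbb E_\pi|X-x_0|^2\le R^2$. After one round of length $\lceil5R/\sqrt\eta\,\rceil$ and $m$ rounds of length $\lceil18\sqrt{C_P/\eta}\,\rceil$, the relative entropy is at most $1600e^{-m/200}$.

If $f$ is $\lambda$-strongly convex, part (a) applies with $C_T=1/\lambda$ [24]. It replaces the factor $1+1/(\lambda\eta)$ in the complexity of the proximal sampler [2] by its square root. Part (b) gives (3). It needs no further assumption, because $C_P=O(R^2)$ for log-concave laws [25].

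The proofs use three lemmas. By rescaling, take $\eta=1$. Put $n=2k-1$ and merge the iterates into one sequence:
$$V_{2i-1}=x_i,\qquad V_{2i}=y_i.$$
For $-1\le t\le n-1$, half-step $t$ holds $V_t$ fixed and replaces $V_{t-1}$ by $V_{t+1}$. The output is $V_n$.

Let $\mathbb P$ be the law of $(x_0,\xi_{-1},\dots,\xi_{n-1})$. We run the recursion under any law $\mathbb Q$ that has $x_0\sim\rho_0$ and $J=D(\mathbb Q\|\mathbb P)<\infty$. The chain rule gives $J=\sum_tj_t$, where
$$j_t=\mathbb E_{\mathbb Q}\,D\big(\mathcal L(\xi_t\mid x_0,\xi_{-1},\dots,\xi_{t-1})\,\|\,\gamma\big).$$
The following quantities all refer to $\mathbb Q$.

*Seeds.* For $t\ge1$, the incoming seed is $Z_t=V_{t-1}-V_t$ if $t$ is odd, and $Z_t=\Psi_{V_t}^{-1}(V_{t-1})$ if $t$ is even. For $t\le0$, where $\alpha_t=0$, let $Z_t$ be an independent draw from $\gamma$. The outgoing seed is $Z_t'=-\alpha_tZ_t+s_t\xi_t$. Set
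$$K_t^-=\mathbb E\,D(\mathcal L(Z_t\mid V_t)\|\gamma),\qquad K_t^+=\mathbb E\,D(\mathcal L(Z_t'\mid V_t)\|\gamma).$$

*Entropies.* For $t\ge0$, let $H_t$ be the relative entropy with respect to $\Pi$ of the pair $V_t,V_{t+1}$, listed in the order $(x,y)$. Let $h_t$ be the relative entropy of $V_t$ with respect to the matching marginal of $\Pi$.

*Distances.* We alternate between a quadratic and an entropic transport cost:
$$a_t=\begin{cases}\frac12W_2^2(V_t,\pi),&t\text{ odd},\\[1mm] \inf\{D(\Gamma\|\Pi):\ \Gamma\text{ has }x\text{-marginal }\pi\text{ and }y\text{-marginal }\mathcal L(V_t)\},&t\text{ even}.\end{cases}$$

The first lemma shows that $a_t$ obeys a heavy-ball inequality. Let $\chi_t=1$ for even $t$. Terms containing $\chi_t$ are absent for odd $t$.

**Lemma 1.** All the quantities above are finite, and
$$H_t=h_t+K_t^+\quad(t\ge0),\qquad H_{t-1}=h_t+K_t^-\quad(t\ge1).\tag{8}$$
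For $-1\le t\le n-1$,
$$K_t^+\le\alpha_tK_t^-+2j_t,\tag{9}$$
$$a_{t+1}+\alpha_ta_{t-1}\le(1+\alpha_t)(a_t-\chi_th_t)+K_t^++\alpha_tK_t^-+2s_t\sqrt{j_ta_t}.\tag{10}$$

The second sums these inequalities, with weights of the kind used for Nesterov's method in [26].

**Lemma 2.** If $\nu$ is the law of $x_k$ under $\mathbb Q$, then
$$D(\nu\|\pi)\le\frac{20\,W_2^2(\rho_0,\pi)}{k^2}+400J.$$

Taking $\mathbb Q=\mathbb P$ and $\rho_0=\pi$ shows that a round preserves $\pi$. Let $T_k$ be the linear operator by which a round of length $k$ acts on densities relative to $\pi$. It is a contraction on every $L^p(\pi)$.

**Lemma 3.** If $u\in L^2(\pi)$ has mean zero, then $\|T_ku\|_2^2\le40C_Pk^{-2}\|u\|_2^2$.

For smooth targets, the inverse map can be dropped at a logarithmic cost.

**Corollary 1.** Suppose $0\preceq\nabla^2f\preceq I/\eta$, the map $\Psi_y$ is the optimal transport map, and $W_2(\rho_0,\pi)\le R$. For $\delta\in(0,1)$, each inverse call can be replaced by $O(\log((k+d+R^2/\eta)/\delta))$ forward calls, changing $\rho_k$ by at most $\delta$ in TV.

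## V. Lower Bounds

Let $\mathcal C(R)$ be the class of log-concave densities, in any dimension, with $\mathbb E_\pi|X|^2\le R^2$. An algorithm knows $R$, $\eta$ and the dimension. It may be adaptive and randomized, and its computation is unrestricted. It learns about $\pi$ only through at most $k$ oracle calls.

**Theorem 4.** Suppose each call returns a fresh draw from (1), at a centre $y$ and a step size at most $\eta$ chosen by the algorithm. If the output is within $1/10$ of $\pi$ in TV for every $\pi\in\mathcal C(R)$, then $k\ge R^2/(20\eta)$. This holds already for one-dimensional targets with mode $0$.

**Theorem 5.** There are universal constants $c,C_0,\varepsilon_0>0$ with the following property. Let $R\ge C_0\sqrt\eta$, and suppose each call evaluates the optimal transport RGO with step size $\eta$ or its inverse. If the output is within $\varepsilon_0$ of $\pi$ in TV for every centred Gaussian $\pi\in\mathcal C(R)$, then $k\ge cR/\sqrt\eta$.

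Consider a guarantee $D(\rho_k\|\pi)\le\psi(k)R^2/\eta$ that holds on $\mathcal C(R)$ for all $R$. By Pinsker's inequality, it must have $\psi(k)=\Omega(1/k)$ in the first model and $\psi(k)=\Omega(1/k^2)$ in the second. Thus (2) and (6) each have the optimal order for their oracle. The hard targets are $R^{-2}$-strongly log-concave, so the square roots in Theorem 3 cannot be improved either.

## VI. Conclusion

The proximal sampler cannot be accelerated using oracle draws alone. With an invertible oracle it can be accelerated on every log-concave target, from a cold start, to the optimal rate $1/k^2$. We have not optimized the constants, and the lower bounds do not address the factor $\log(1/\varepsilon)$ in (3). The number of gradient evaluations needed to implement an invertible RGO for a general target is a separate question.

## VII. Appendix

**Proof of Theorem 1.** Let $\Gamma_\alpha$ be the joint Gaussian law in (F2). Since $s>0$, the chain rule gives $D((Z,Z')\|\Gamma_\alpha)=K^-+j$. In particular $K^+$ is finite.

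Let $p,p'$ be the densities of $Z,Z'$ relative to $\gamma$. By (F2), the function $(p(z)p'(z'))^{1/(1+\alpha)}$ has integral at most one under $\Gamma_\alpha$. The Gibbs variational inequality therefore gives
$$\frac{K^-+K^+}{1+\alpha}\le K^-+j,$$
which implies the first part of (4).

Next, let $\nu$ have finite relative entropy and mean $m_\nu$, and let $\bar\nu$ be its centred translate. Expanding squares,
$$D(\bar\nu\|\gamma)=D(\nu\|\gamma)-\tfrac12|m_\nu|^2,\qquad W_2^2(\nu,\sigma)=W_2^2(\bar\nu,\sigma)+|m_\nu|^2-2\langle m_\nu,m_\sigma\rangle.$$
The first identity shows that $|m_\nu|^2\le2D(\nu\|\gamma)$. Since $\mathbb EZ'+\alpha\mathbb EZ=s\,\mathbb E\xi$ and $D(\xi\|\gamma)\le j$, the second part of (4) follows.

The two identities and (F1) give
$$\tfrac12W_2^2(\nu,\sigma)\le D(\nu\|\gamma)+\Delta-\langle m_\nu,m_\sigma\rangle.$$
Apply this to $Z'$ and to $Z$, and add with weights $1$ and $\alpha$. The cross term is $-\langle\mathbb EZ'+\alpha\mathbb EZ,m_\sigma\rangle\le s\sqrt{2j}\sqrt{2\Delta}$. This proves (5). ∎

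**Proof of Lemma 1.** We use induction on $t$. Assume that $a_t$ and $K_t^-$ are finite. For $t\ge1$, assume also that $H_{t-1}$ is finite. These assumptions hold at $t=-1$.

Apart from the independent draws used for $t\le0$, the pair $(Z_t,V_t)$ is a function of $x_0$ and the earlier noise. By convexity of relative entropy, the function
$$j(v)=\mathbb E\big[D(\mathcal L(\xi_t\mid Z_t,V_t)\|\gamma)\mid V_t=v\big]$$
therefore satisfies $\mathbb E\,j(V_t)\le j_t$. Applying Theorem 1 conditionally on $V_t$ and averaging gives (9).

Given $V_t$, the seeds are carried to $V_{t+1}$ and, for $t\ge1$, to $V_{t-1}$ by a translation or by $\Psi_{V_t}$. This map is almost everywhere invertible and sends $\gamma$ to the matching conditional of $\Pi$. The chain rule gives (8).

*Proof of (10) for odd $t$.* Couple $X^*\sim\pi$ optimally with $V_t$, conditionally independently of all other variables given $V_t$. The law of $(X^*,V_{t+1})$ is admissible in the definition of $a_{t+1}$, and $V_{t+1}=V_t+Z_t'$. By the chain rule and convexity,
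$$\begin{aligned}a_{t+1}&\le\mathbb E\,D\big(\mathcal L(V_{t+1}\mid V_t,X^*)\,\|\,\mathcal N(X^*,I)\big)\\&=K_t^++a_t+\mathbb E\langle V_t-X^*,\mathbb E[Z_t'\mid V_t]\rangle.\end{aligned}$$
For $t\ge1$ the same argument gives
$$a_{t-1}\le K_t^-+a_t+\mathbb E\langle V_t-X^*,\mathbb E[Z_t\mid V_t]\rangle.$$
Add these with weights $1$ and $\alpha_t$. By (4) and Cauchy–Schwarz, the inner products contribute at most $\sqrt{2a_t}\,s_t\sqrt{2j_t}$. This is (10).

*Proof of (10) for even $t$.* Take an admissible $\Gamma$ with $b=D(\Gamma\|\Pi)<\infty$, and let $\sigma_y$ be its conditional law of $x$ given $y$. Then
$$\mathbb E\,\sigma_{V_t}=\pi,\qquad \mathbb E\,D(\sigma_{V_t}\|\pi_{V_t})=b-h_t.$$
Given $V_t=y$, apply (5) with $\sigma$ the image of $\sigma_y$ under $\Psi_y^{-1}$, so that $\Delta=D(\sigma_y\|\pi_y)$. Since $\Psi_y$ is $1$-Lipschitz, the left side of (5) is at least
$$\tfrac12W_2^2\big(\mathcal L(V_{t+1}\mid V_t=y),\sigma_y\big)+\tfrac{\alpha_t}2W_2^2\big(\mathcal L(V_{t-1}\mid V_t=y),\sigma_y\big).$$
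Average over $y$. Joint convexity of $W_2^2$ under mixtures and Cauchy–Schwarz give
$$a_{t+1}+\alpha_ta_{t-1}\le(1+\alpha_t)(b-h_t)+K_t^++\alpha_tK_t^-+2s_t\sqrt{j_tb}.$$
Letting $b\downarrow a_t$ proves (10).

To continue the induction, note that (10) makes $a_{t+1}$ finite and that $K_0^-=0$. Data processing gives $h_0\le a_0$, so $H_0$ is finite. For $t\ge1$, equations (8) and (9) give $H_t\le H_{t-1}+2j_t$. Finally, $K_{t+1}^-\le H_t$ for $t\ge0$. ∎

**Proof of Lemma 2.** Write $w=W_2^2(\rho_0,\pi)=2a_{-1}$. At $t=-1$, inequalities (9) and (10) give
$$a_0\le a_{-1}+2J+2\sqrt{Ja_{-1}}\le w+3J.\tag{11}$$
For $0\le t\le n-1$, put $G_t=H_t-2\sum_{r=0}^tj_r$. By (8) and (9),
$$G_{t-1}-G_t\ge(1-\alpha_t)K_t^-\quad(t\ge1),\qquad h_t\ge G_t-\alpha_tK_t^-\quad(t\ge0).\tag{12}$$
In particular $G_t$ is nonincreasing. Data processing gives
$$D(\nu\|\pi)\le H_{n-1}\le G_{n-1}+2J.\tag{13}$$
If $G_{n-1}\le0$ we are done, so assume that every $G_t$ is positive.

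Substitute (9) and the second part of (12) into (10). The resulting coefficient of $K_t^-$ is at most $(1+\alpha_t)\alpha_t+2\alpha_t\le4\alpha_t$. Multiply by $t+10$ and use the first part of (12). With
$$c_t=\tfrac25t(t+10),\qquad e_t=(t+10)\big(2j_t+2s_t\sqrt{j_ta_t}\big),$$
we obtain, for $0\le t\le n-1$,
$$(t+10)a_{t+1}+ta_{t-1}\le(2t+10)(a_t-\chi_tG_t)+c_t(G_{t-1}-G_t)+e_t.\tag{14}$$
The term with $c_0=0$ is omitted.

Define $\mathcal E_{-1}=9a_0$ and
$$\mathcal E_t=(t+10)a_{t+1}-(t+1)a_t+c_{t+1}G_t.$$
Then (14) reads
$$\mathcal E_t-\mathcal E_{t-1}\le\big[c_{t+1}-c_t-\chi_t(2t+10)\big]G_t+e_t.$$
The sequence $c_t$ is increasing, and $c_{t+2}-c_t=1.6t+9.6\le2t+10$. Hence the bracketed term at an even $t$ is nonpositive. Because $0<G_{t+1}\le G_t$, so is its sum with the bracketed term at $t+1$. Therefore
$$\mathcal E_t\le9a_0+\sum_{r=0}^{n-1}e_r\qquad(0\le t\le n-1).$$

Let $N=n+10$ and $\bar a=\max_{0\le t\le n}a_t$. We have $s_t^2\le20/(t+10)$ and $\sum_{t=0}^{n-1}(t+10)\le N^2/2$. By Cauchy–Schwarz,
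$$\sum_{t=0}^{n-1}e_t\le2NJ+2N\sqrt{10\bar aJ}\le\bar a+11N^2J.$$
If $\bar a=a_{t+1}$ for some $t\ge0$, then $\mathcal E_t\ge9\bar a$, and so $8\bar a\le9a_0+11N^2J$. This bound is also true if $\bar a=a_0$. It follows that
$$\mathcal E_t\le\tfrac98\big(9a_0+11N^2J\big)\le10.2\,a_0+12.4\,N^2J.\tag{15}$$

Sum (15) over $0\le t\le n-1$. On the left, the terms involving the $a_t$ add up to at least $-a_0$. Also $G_t\ge G_{n-1}$ and $\sum_{t=1}^nc_t=n(n+1)(2n+31)/15$. Thus
$$G_{n-1}\le\frac{153\,a_0}{n(2n+31)}+\frac{186\,(n+10)^2}{(n+1)(2n+31)}\,J.$$
For $n=2k-1\ge1$, we have $n(2n+31)\ge\max\{8k^2,33\}$ and $(n+10)^2\le2(n+1)(2n+31)$. With (11), this gives $G_{n-1}\le20w/k^2+14J+372J$. Now apply (13). ∎

**Proof of Lemma 3.** By density we may take $u$ bounded. Let $\rho=(1+\epsilon u)\pi$ for small $\epsilon>0$. We first recall the standard estimate
$$W_2^2(\rho,\pi)\le\frac{\epsilon^2C_P\|u\|_2^2}{1-\epsilon\|u\|_\infty}.\tag{16}$$
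For bounded Lipschitz $\varphi$, let $\varphi_r(x)=\inf_v\{\varphi(v)+|x-v|^2/(2r)\}$. This function is Lipschitz in $(r,x)$ and satisfies $\partial_r\varphi_r=-\frac12|\nabla\varphi_r|^2$ almost everywhere. Hence
$$\int\varphi_1\,d\rho-\int\varphi\,d\pi=\int_0^1\!\!\int\Big[\epsilon u\varphi_r-\tfrac12(1+r\epsilon u)|\nabla\varphi_r|^2\Big]d\pi\,dr.$$
With $b=\|\nabla\varphi_r\|_{L^2(\pi)}$, the inner integral is at most $\epsilon\sqrt{C_P}\|u\|_2\,b-\frac12(1-\epsilon\|u\|_\infty)b^2$. Maximizing over $b$ and using Kantorovich duality proves (16).

A round started from $\rho$ returns $(1+\epsilon T_ku)\pi$. Since $T_ku$ is bounded with mean zero, the relative entropy of this law is $\frac12\epsilon^2\|T_ku\|_2^2+O(\epsilon^3)$. Apply Lemma 2 with $J=0$, use (16), divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

**Proof of Theorem 2.** Lemma 2 with $\mathbb Q=\mathbb P$ gives (6) for $\eta=1$. Rescaling by $\sqrt\eta$ gives the general case.

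For (7), again take $\eta=1$. The density $g=d\rho_k/d\pi$ exists by (6). For large $M$, the number $C_M=\int g^q\mathbf 1_{\{g\le M\}}\,d\pi$ is positive and finite. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{g(x_k)^{q-1}\mathbf 1_{\{g(x_k)\le M\}}}{C_M}.$$
Since $x_0$ is deterministic, its law is unchanged. The law of $x_k$ becomes $\nu=C_M^{-1}g^q\mathbf 1_{\{g\le M\}}\pi$. The mean $\mathbb E_\nu\log g$ is finite, and
$$J=(q-1)\,\mathbb E_\nu\log g-\log C_M,\qquad D(\nu\|\pi)=q\,\mathbb E_\nu\log g-\log C_M.$$
Because $400(q-1)=q$, Lemma 2 yields
$$\frac{\log C_M}{q-1}=D(\nu\|\pi)-400J\le\frac{20\,\mathbb E_\pi|X-x_0|^2}{k^2}.$$
Let $M\to\infty$. ∎

**Proof of Theorem 3.** (a) By (6), the first round ends with relative entropy at most $20W_2^2(\rho_0,\pi)/(121C_T)$. By (6) and the transport inequality, each later round multiplies the relative entropy by at most $40/121<1/e$. The claim follows.

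(b) By (7), the density $g$ after the first round has $D_q\le1$, so $\|g\|_q\le e^{1/400}\le2$. Let $T$ be the operator of a later round and let $Eu=\int u\,d\pi$. Lemma 3 and $40/18^2<e^{-2}$ give $\|T^m-E\|_{2\to2}\le e^{-m}$. Also $\|T^m-E\|_{1\to1}\le2$.

We have $1/q=(1-\theta)+\theta/2$ with $\theta=1/200$. The Riesz–Thorin theorem then gives $\|T^mg-1\|_q\le4e^{-m/200}$. Consequently the output law satisfies
$$D\le D_q=400\log\|T^mg\|_q\le1600e^{-m/200}.\qquad∎$$

**Proof of Corollary 1.** Take $\eta=1$. By (F3) in both directions, $\Psi_y$ is the gradient of a $1$-smooth, $2^{-1/2}$-strongly convex function. So $z\mapsto z-\Psi_y(z)+x$ contracts by a factor less than $1/3$, and its fixed point is $\Psi_y^{-1}(x)$. Starting from zero, $m$ iterations recover $Z_t$ with error at most $3^{-m}|Z_t|$.

The algorithm next adds Gaussian noise of variance $s_t^2\ge10/(t+10)$. By the chain rule and data processing, the relative entropy of the exact trajectory with respect to the modified one is at most
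$$\sum_{t=2,4,\dots,n-1}\frac{9^{-m}\,\mathbb E|Z_t|^2}{2s_t^2},$$
with expectations taken under the exact algorithm. Lemma 1 with $J=0$ and (11) give $K_t^-\le H_0=h_0\le a_0\le R^2$. By (F1) with $\nu=\gamma$, we get $\mathbb E|Z_t|^2\le2d+4R^2$. The sum is therefore $O(9^{-m}k^2(d+R^2))$, and Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 4.** On $\mathbb R$, let $\pi^\pm\propto e^{-f_\pm}$ with
$$f_\pm(x)=\frac{x^2}{2R^2}+\frac4R\max\{\mp x,0\}.$$
Both laws have mode $0$. On either half-line, $|X|$ is stochastically no larger than the modulus of an $\mathcal N(0,R^2)$ variable. So both laws belong to $\mathcal C(R)$.

The integral of $e^{-f_+}$ is at most $R/4$ over the negative half-line and exceeds $5R/4$ over the positive one. Hence $\pi^+(X<0)\le1/6$, and by symmetry $\mathrm{TV}(\pi^+,\pi^-)\ge2/3$.

Since $f_--f_+=4x/R$, the two response laws for a query with step size $h\le\eta$ differ by a linear tilt. Let $X$ be the response under $\pi^+$. By (F3), it is a $\sqrt h$-Lipschitz function of a standard Gaussian. By Gaussian concentration, the relative entropy between the two response laws is
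$$\log\mathbb E\,e^{4(X-\mathbb EX)/R}\le8\eta/R^2.$$
The chain rule over $k$ adaptive calls and Pinsker's inequality show that the two output laws differ by at most $2\sqrt{k\eta}/R$ in TV. Accuracy $1/10$ on both targets forces this to be at least $2/3-1/5$. Thus $k\ge R^2/(20\eta)$. ∎

**Proof of Theorem 5.** Take $\eta=1$. Let $\Lambda=\Xi\Xi^T/d$, where $\Xi$ is a $d\times d$ matrix of independent standard Gaussians, and put $\tau=\operatorname{tr}\Lambda^{-1}$. We use the following result of Chewi, de Dios Pont, Li, Lu and Narayanan [27, Theorem 18].

> There are universal $\delta,c_1>0$ such that, for large $d$, any algorithm that estimates $\tau$ within a factor of two with probability at least $1-\delta$ needs at least $c_1d$ adaptive matrix-vector products with $\Lambda$.

The probability is over $\Lambda$, so randomized algorithms are covered by fixing their coins. As in [27], we estimate the trace from samples. The new step is to build a target whose oracle and inverse can both be simulated exactly by a few products.

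*Size of $\tau$.* Let $g\sim\gamma$ be independent of $\Xi$. By rotation invariance, $g^T\Lambda^{-1}g$ has the law of $d|g|^2/\zeta^2$, where $\zeta$ is an independent standard normal scalar. Given $\Lambda$, this quadratic form has mean $\tau$ and second moment at most $3\tau^2$. It is at least $\tau/2$ with probability at least $1/12$ by Paley–Zygmund, and at most $2\tau$ with probability at least $1/2$ by Markov. Hence $\tau/d^2$ and $d^2/\tau$ are both bounded in probability. Also $\|\Lambda\|\le5$ with probability tending to one.

*The target.* Define
$$M=I-\frac\Lambda5,\qquad U=\begin{pmatrix}I&M\\0&I\end{pmatrix},\qquad \ell(m)=2\operatorname{arsinh}\frac m2,\qquad S=e^{-\ell(1)}U^TU.$$
The inverse of $U$ is obtained by negating $M$. A product with $S$ or $S^{-1}$ therefore costs two products with $\Lambda$.

When $\|\Lambda\|\le5$, each eigenvalue $m$ of $M$ lies in $[0,1)$ almost surely. It contributes a $2\times2$ block of $U^TU$ with determinant $1$ and trace $2+m^2$, whose eigenvalues are $e^{\pm\ell(m)}$. Thus $0\prec S\prec I$. On $\mathbb R^{2d}$, let
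$$\pi=\mathcal N(0,\Sigma),\qquad\Sigma=(S^{-2}-I)^{-1}.$$
Then $\pi_y=\mathcal N(S^2y,S^2)$, and the optimal transport RGO is
$$\Psi_y(z)=S(Sy+z),\qquad\Psi_y^{-1}(x)=S^{-1}x-Sy.$$
Each call costs four products with $\Lambda$.

*Its trace.* The eigenvalues of $\Sigma$ are $(e^{2(\ell(1)\pm\ell(m))}-1)^{-1}$. Those with the plus sign are $O(1)$. Since $\ell'(1)=2/\sqrt5$, those with the minus sign equal $\sqrt5/(4(1-m))+O(1)$, uniformly on $[0,1)$. Therefore
$$\operatorname{tr}\Sigma=c_0\tau+O(d),\qquad c_0=5\sqrt5/4.$$
Choose $d=\lfloor c_2R\rfloor$ with $c_2$ small, and then choose $C_0$ large. With probability at least $1-\delta/3$, the target is well defined, lies in $\mathcal C(R)$, and satisfies $\operatorname{tr}\Sigma/(c_0\tau)\in[0.9,1.1]$.

*The reduction.* Put $L=\lceil54/\delta\rceil$ and $\varepsilon_0=\delta/(3L)$. Run the sampler $L$ times independently on the simulated oracle, with at most $k$ calls each, and average the squared norms of the outputs.

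For exact samples, this average has mean $\operatorname{tr}\Sigma$ and variance at most $2(\operatorname{tr}\Sigma)^2/L$. By Chebyshev's inequality, it lies between $\frac23\operatorname{tr}\Sigma$ and $\frac43\operatorname{tr}\Sigma$ except with probability $\delta/3$. Inexact sampling adds at most $L\varepsilon_0=\delta/3$ to the failure probability.

Dividing the average by $c_0$ thus estimates $\tau$ within a factor of two with probability at least $1-\delta$. It follows that $4Lk\ge c_1d$, which gives $k\ge cR$. ∎
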